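# The Price of Simple Strategies in Multi-Objective MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when several reachability objectives on a Markov decision process (MDP) are pursued by a pure strategy with $K$ memory states. We compare its weighted sum of reachability probabilities with the one that an unrestricted strategy attains within $n$ steps. In the worst case over all MDPs, numbers of objectives, and weights, the ratio is $\Theta(n/K+\sqrt n)$. It is asymptotic to $n/(2K)$ for $K=o(\sqrt n)$ and to $\sqrt{\pi n/8}$ for $K=\omega(\sqrt n)$. The upper bounds only need a memory that can be incremented. On acyclic MDPs of depth $n$, the ratio is asymptotic to $\sqrt{\pi n/8}$ for every $K$, including $K=1$. The $\sqrt n$ lower bound uses very large MDPs with exponentially many objectives.

## 1 Introduction

*Multi-objective MDPs.* A controller for an MDP often has to reach several sets of goal states. As the goals may conflict, one asks for the achievable vectors of reachability probabilities and for their Pareto front [6]. Optimal strategies remember which goals have been visited, and this can take memory exponential in the number of goals [15].

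*Simple strategies.* Delgrange, Katoen, Quatmann, and Randour [3] compute the Pareto front of strategies that are *pure* and have at most $K$ memory states. They form the product of the MDP with a memory structure and optimize along direction vectors using mixed integer linear programming (MILP). They also propose cheaper memory structures, such as a counter. In their experiments on a polling system, a memory that changes only once already gives a noticeable improvement. These results concern given instances and provide no guarantee relative to the general Pareto front.

*Problem statement.* We ask for such a guarantee. Fix a direction vector, i.e., a non-negative weight for each goal. *By what factor can the best pure $K$-memory strategy fall short of what a general strategy collects within $n$ steps?* We call the worst-case factor the *price* of $K$ memory states. We also ask whether restricting the memory to a counter raises the price.

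*Contributions.* We show that the price is $\Theta(n/K+\sqrt n)$, and we determine the leading constant unless $K$ is of order $\sqrt n$.

| MDPs | Memory | Price as $n\to\infty$ |
|---|---|---|
| arbitrary | $K=o(\sqrt n)$ | $(1+o(1))\,n/(2K)$ |
| arbitrary | $K=\omega(\sqrt n)$ | $(1+o(1))\sqrt{\pi n/8}$ |
| acyclic, depth $n$ | any $K\ge 1$ | $(1+o(1))\sqrt{\pi n/8}$ |

The worst case thus improves linearly with the memory up to about $\sqrt n$ states, and then stops improving. The upper bounds are independent of the number of objectives and the size of the MDP, and the first two allow arbitrary end components. A counter attains all of them. In the MILP of [3], a counter needs $2K-1$ copies of each state-action pair, whereas unrestricted memory needs $K^2$.

*Scope.* All results concern weighted sums of reachability probabilities that are to be maximized. The lower bound $n/(2K)$ comes from a small deterministic MDP. The lower bound of order $\sqrt n$ uses $2^{O(n)}\log(2K)$ objectives and, for fixed $K$, a number of states triply exponential in $n$. We do not claim it for small MDPs.

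*Related work.* Main and Randour [11] show that finite mixtures of pure strategies match general strategies for all integrable payoffs, with no bound on memory. The advantage of history dependence for exploration objectives is studied in [13].

Weighted sums of reachability objectives are coverage functions, so our setting is a special case of submodular MDPs [14,17]. For monotone submodular rewards and horizon $n$, Wang et al. [17] obtain a factor $O(n)$ with policies that depend on state and time. Rohwedder and Zenklusen [16] compute $O(\log n)$-approximate policies in quasi-polynomial time. Our lower bound shows that such a guarantee requires memory that grows with the instance, and not just with the horizon. We are not aware of an earlier sublinear guarantee for memory independent of the instance, or of an earlier trade-off in $K$.

Several ingredients of our proofs are known. Replacing a strategy by one with the same visiting frequencies goes back to [4] and underlies the encodings in [9]. Splitting a randomized stationary strategy into pure ones is treated in [7], and our weights for doing so are those of the Markov chain tree theorem [1]. The square root parallels the quadratic speed-up of lifted Markov chains [2,5]. Our Gaussian potential is in the spirit of the analysis of bounded martingales in [12].

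## 2 Preliminaries

We write $[\mathit{cond}]$ for the indicator of a condition and $x^+$ for $\max(x,0)$. Let $r_n$ be the expected number of distinct values among the first $n$ positions of a simple random walk on $\mathbb Z$. By time reversal, position $t$ is new with the probability that the walk does not return to its origin within $t$ steps. This probability is $\binom{2j}{j}4^{-j}$ with $j=\lfloor t/2\rfloor$ [8, Ch. III]. Hence $r_n\sim\sqrt{8n/\pi}$.

### 2.1 Markov Decision Processes and Strategies

An *MDP* $\mathcal M=\langle S,\mathit{Act},\mathbf P,s_I\rangle$ has finitely many states and actions, transition probabilities $\mathbf P(s,\alpha,s')$, and an initial state $s_I$. Every state has an enabled action. *Step* $t$ of a path $s_0\alpha_0s_1\alpha_1\dots$ leads from $s_t$ to $s_{t+1}$. A state is *absorbing* if it is its own only successor. The MDP is *acyclic of depth $n$* if $s_n$ is absorbing on every path from $s_I$.

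A *general strategy* maps finite paths to distributions over enabled actions. It induces a probability measure $\Pr_\sigma$ on paths from $s_I$.

**Definition 1 (Simple strategies [3]).** A *pure $K$-memory strategy* has memory states $0,\dots,K-1$ and starts with memory $0$. In state $s$ with memory $m$, it plays an action $\alpha=\sigma_a(s,m)$ and updates the memory to $\sigma_u(m,s,\alpha)$. It is *counting* if $\sigma_u(m,s,\alpha)\in\{m,m+1\}$ always holds, and *stationary* if $K=1$.

Memory states may be left unused, so both classes grow with $K$. A *lottery* draws one of finitely many pure strategies at random and then follows it forever.

### 2.2 Objectives

For $G\subseteq S$, let $\lozenge G$ be the set of paths that visit $G$. Let $\lozenge^{\le n}G$ be the set of paths with $s_t\in G$ for some $t\le n$. A *query* is a tuple $\langle G_1,\dots,G_\ell\rangle$ of goal sets, which need not be absorbing. For a direction vector $w\in\mathbb R_{\ge0}^\ell$, let

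$$\mathrm{val}_n=\sup_{\sigma\text{ general}}\ \sum_j w_j\Pr\nolimits_\sigma(\lozenge^{\le n}G_j),\qquad \mathrm{val}_{\mathrm P,K}=\max_{\sigma\text{ pure }K\text{-memory}}\ \sum_j w_j\Pr\nolimits_\sigma(\lozenge G_j).$$

The second value is the optimum of the pure $K$-memory Pareto front in direction $w$. It has no step bound.

**Example 1.** From $s_I$, a fair coin leads to $s_1$ or $s_2$, and both lead to $s_3$. There, the strategy selects one of two absorbing states $s_1'$ and $s_2'$. Let $G_j=\{s_j,s_j'\}$. Pure stationary strategies achieve $\langle1,\frac12\rangle$ and $\langle\frac12,1\rangle$. A counter that is incremented at $s_1$ achieves $\langle1,1\rangle$. For $w=\langle1,1\rangle$ we get $\mathrm{val}_3/\mathrm{val}_{\mathrm P,1}=4/3$.

## 3 The Price of Bounded Memory

A single pure strategy cannot secure a positive fraction of every objective, as a choice between two absorbing goals shows. We therefore compare Pareto fronts direction by direction.

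**Definition 2 (Price).** For $n,K\ge1$, the *price* $\rho(n,K)$ is the least $c$ such that $\mathrm{val}_n\le c\cdot\mathrm{val}_{\mathrm P,K}$ for all MDPs, queries, and direction vectors. We write $\rho_{\mathrm{cnt}}(n,K)$ if only counting strategies are allowed in $\mathrm{val}_{\mathrm P,K}$. We write $\rho_{\mathrm{acy}}(n,K)$ if only acyclic MDPs of depth $n$ are considered.

Clearly, $\rho_{\mathrm{acy}}\le\rho\le\rho_{\mathrm{cnt}}$.

**Theorem 1.** *For all $n,K\ge1$,*
$$\max\Big\{\frac n{2K},\frac n{r_n}\Big\}\ \le\ \rho(n,K)\ \le\ \rho_{\mathrm{cnt}}(n,K)\ \le\ \frac{4n}K+4\sqrt n+6 .$$
*In particular, both prices are $\Theta(n/K+\sqrt n)$.*

**Theorem 2.** *Let $n\to\infty$ and $K=K(n)$.*

*(a) If $K/\sqrt n\to0$, then $\rho(n,K)\sim\rho_{\mathrm{cnt}}(n,K)\sim n/(2K)$.*

*(b) If $K/\sqrt n\to\infty$, then $\rho(n,K)\sim\rho_{\mathrm{cnt}}(n,K)\sim\sqrt{\pi n/8}$.*

**Theorem 3.** *As $n\to\infty$, $\rho_{\mathrm{acy}}(n,K)\sim\sqrt{\pi n/8}$, uniformly in $K\ge1$.*

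We prove each upper bound $c$ in a stronger form that does not mention the query. For every general strategy $\sigma$, we construct one lottery over counting strategies such that

$$\Pr\nolimits_\sigma(\lozenge^{\le n}G)\le c\cdot\Pr\nolimits_{\text{lottery}}(\lozenge G)\qquad\text{for all }G\subseteq S. \tag{1}$$

For given goals and weights, some strategy of the lottery does at least as well as the average. So (1) bounds the price by $c$.

## 4 Lower Bounds

### 4.1 Revisiting a State

**Lemma 1.** $\rho(n,K)\ge n/(2K)$.

*Proof.* Let $s_I$ have $\lceil n/2\rceil$ actions, each leading to its own leaf, and let every leaf lead back to $s_I$. Each leaf is a goal of weight $1$. A general strategy visits all leaves within $n$ steps. A pure $K$-memory strategy uses at most $K$ actions at $s_I$. ∎

### 4.2 Hiding a Direction

A walk on a cycle of length $n$ covers the cycle quickly if it keeps its direction. It sees only about $\sqrt n$ points if its direction is random at every step. We run many such walks in parallel and hide their current directions in a menu of random alternatives. A strategy may try to store information in the positions of the walks. To defeat this, we make each menu much longer than the product of all previous menu lengths.

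**Lemma 2.** *For all $n\ge2$, $K\ge1$, and $\varepsilon\in(0,1)$, there is an acyclic MDP of depth $n$ with a query such that*

1. *some pure strategy surely visits all goal sets, and*
2. *under every pure $K$-memory strategy, the average of the reachability probabilities is at most $r_n/n+3\varepsilon$.*

*Proof.* Define menu lengths $c_t$ and their products $\Pi_t=c_1\cdots c_t$ by $c_1=1$ and $c_{t+1}=\lceil nK/\varepsilon\rceil\,\Pi_t$. Let
$$d=\big\lceil \ln(\Pi_{n-1}/\varepsilon)/(2\varepsilon^2)\big\rceil,\qquad X=(\mathbb Z/n\mathbb Z)^d,\qquad V=\{-1,1\}^d .$$

Besides $s_I$, the MDP has states $\langle t,x,u\rangle$ with $1\le t<n$, *position* $x\in X$, and *menu* $u\in V^{c_t}$. It also has absorbing states $\langle n,x\rangle$. The only action at $s_I$ leads to $\langle1,x,u\rangle$ with $x$ and $u$ uniform and independent.

At $\langle t,x,u\rangle$, action $i\in\{1,\dots,c_t\}$ leads to stage $t+1$ and position $x+u_i$. If $t+1<n$, a new menu is drawn. It contains $u_i$ at a uniformly random index $J_{t+1}$, and its other entries are uniform and independent.

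For every coordinate $j\le d$ and residue $b$, one goal set consists of the states whose position has $j$-th coordinate $b$. A strategy can select the same vector at all stages. It then visits all $nd$ goal sets, which proves the first claim.

Now fix a pure $K$-memory strategy. Let $x_t$ be the position and $v_t$ the selected vector at stage $t$. Let $E_t$ be the event that at each stage $t'\in\{2,\dots,t\}$ the selected index differs from $J_{t'}$. We claim that for all $x\in X$ and $\hat v_1,\dots,\hat v_t\in V$,

$$\Pr(E_t,\ x_1=x,\ v_1=\hat v_1,\dots,v_t=\hat v_t)\le \Pi_t\,|X|^{-1}|V|^{-t}. \tag{2}$$

This holds for $t=1$. Given the history before the menu of stage $t+1$ is drawn, $\hat v_{t+1}$ occurs at an index other than $J_{t+1}$ with probability at most $c_{t+1}/|V|$. So (2) follows by induction.

By (2), the distribution of $\langle x_{t+1},v_t\rangle$ restricted to $E_t$ is at most $\Pi_t$ times the uniform distribution. Suppose that this pair were uniform. Then the next menu would be uniform, and $J_{t+1}$ would be independent of the next state. At that state, the $K$ memory states select at most $K$ indices, and these would include $J_{t+1}$ with probability at most $K/c_{t+1}$. Hence
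$$\Pr(E_t\setminus E_{t+1})\le \Pi_tK/c_{t+1}\le\varepsilon/n,\qquad\text{so}\qquad\Pr(E_{n-1})\ge1-\varepsilon .$$

Let $R_j$ be the number of distinct partial sums, including the empty one, of the $j$-th coordinates of $v_1,\dots,v_{n-1}$. The fraction of visited goal sets is at most $\bar R=\frac1d\sum_jR_j/n$. For uniform and independent $v_t$, the variables $R_j/n\in[0,1]$ are independent with mean $r_n/n$. In that case, Hoeffding's inequality [10] bounds the probability of $\bar R>r_n/n+\varepsilon$ by $e^{-2\varepsilon^2d}\le\varepsilon/\Pi_{n-1}$.

By (2), under our strategy this event occurs together with $E_{n-1}$ with probability at most $\varepsilon$. As $\bar R\le1$, we obtain $\mathrm E\,\bar R\le r_n/n+3\varepsilon$. ∎

Taking equal weights and letting $\varepsilon\to0$ gives the following bound, which is trivial for $n=1$.

**Corollary 1.** $\rho_{\mathrm{acy}}(n,K)\ge n/r_n\sim\sqrt{\pi n/8}$ *for every $K$.*

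The choice $\varepsilon=1/n$ already gives the asymptotic bound. Since $\Pi_{t+1}=\lceil nK/\varepsilon\rceil\Pi_t^2$, it uses $2^{O(n)}\log(2K)$ objectives.

## 5 Upper Bounds

A counter with $K\ll n$ states cannot keep track of time. We instead make each memory state responsible for one *sample* of the path. Section 5.1 constructs a lottery that reproduces the samples of a suitable Markov chain. Section 5.2 shows that these samples meet every goal set often enough. Sections 5.3 and 5.4 determine the constants.

Throughout, we fix $\mathcal M$, $n$, $K$, and a general strategy $\sigma$.

### 5.1 From General to Counting Strategies

A *schedule* is a function $\beta\colon\{0,\dots,n\}\times\{0,\dots,K-1\}\to(0,1]$. Let $\beta_{\min}$ and $\beta_{\max}$ be its extreme values, and let
$$h=K/\beta_{\min}.$$

Draw a path $s_0\alpha_0s_1\dots$ according to $\sigma$. Independently of it, draw bits $b_0,\dots,b_n$ as follows. Let $k_t=b_0+\dots+b_{t-1}$. Given the earlier bits, $b_t=1$ has probability
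$$\beta_t=\begin{cases}\beta(t,k_t)&\text{if }k_t<K,\\ 0&\text{otherwise.}\end{cases}$$
Let $N$ be the first $t$ with $k_t=K$ or $t=n+1$.

The *reference run* visits the *nodes* $z_t=\langle s_t,k_t\rangle$ for $t\le N$. At time $t<N$, it takes the *option* $\langle\alpha_t,b_t\rangle$ and the *edge* $e_t=\langle z_t,\alpha_t,b_t,z_{t+1}\rangle$. At time $N$, it takes a special option $\bot$ and stops. An edge with bit $1$ is a *tick*. From now on, $\Pr$ and $\mathrm E$ without subscript refer to this experiment.

Let $y(z)$, $y(z,o)$, and $y(e)$ be the expected numbers of times that the reference run visits node $z$, takes option $o$ at $z$, and takes edge $e$. We discard all nodes, options, and edges with value $0$.

Let $\mathcal C$ be the following Markov chain, started in $z_0=\langle s_I,0\rangle$. At $z=\langle s,k\rangle$, it takes option $o$ with probability $\mu(z,o)=y(z,o)/y(z)$. On $\bot$ it stops. On $\langle\alpha,b\rangle$ it moves to $\langle s',k+b\rangle$ with probability $\mathbf P(s,\alpha,s')$.

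**Lemma 3 (cf. [4,9]).** *The chain $\mathcal C$ stops almost surely from every node. Its expected numbers of uses of nodes, options, and edges are given by $y$.*

*Proof.* The bits are independent of the path, so an edge $e$ from $z=\langle s,k\rangle$ to $\langle s',k+b\rangle$ with action $\alpha$ satisfies $y(e)=y(z,\langle\alpha,b\rangle)\,\mathbf P(s,\alpha,s')$. Thus $y=\mathbf 1_{z_0}+yQ$, where $Q$ is the substochastic transition matrix of $\mathcal C$.

Iterating gives $\sum_i\mathbf 1_{z_0}Q^i\le y$, so the expected number of steps of $\mathcal C$ is finite. Every node is reachable from $z_0$, so this holds from every node. Therefore $I-Q$ is invertible and $y=\sum_i\mathbf 1_{z_0}Q^i$. The claims for options and edges follow. ∎

Next, we remove the randomization. For $k<K$, *layer* $k$ consists of the nodes with counter value $k$. Its *exits* are $\bot$ and the ticks that start in it. A *selection* $\tau$ assigns one option to each node of the layer.

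Let $X_\mu(z,e)$ be the probability that $\mathcal C$, started in $z$, leaves the layer by exit $e$. Define $X_\tau(z,e)$ in the same way for a selection $\tau$. We need one distribution over selections that works for all starting nodes at once.

**Lemma 4 (cf. [1,7]).** *For every layer, there is a distribution $\nu$ over selections with $\sum_\tau\nu(\tau)X_\tau=X_\mu$.*

*Proof.* Let $Q_\tau$ and $R_\tau$ be the one-step matrices for moving within the layer and for taking an exit. Define $Q_\mu$ and $R_\mu$ likewise. Put
$$\mu(\tau)=\prod_z\mu(z,\tau(z)),\qquad \nu(\tau)=\mu(\tau)\,\frac{\det(I-Q_\tau)}{\det(I-Q_\mu)} .$$
For substochastic $Q$, the determinant of $I-xQ$ has no zero for $0\le x<1$. Hence $\det(I-Q)\ge0$. By Lemma 3, the denominator is positive.

If $\tau$ is drawn with probability $\mu(\tau)$, the rows of $(I-Q_\tau\mid R_\tau)$ are independent. Their means are the rows of $(I-Q_\mu\mid R_\mu)$. By multilinearity, the mean of any maximal minor of the first matrix is the corresponding minor of the second. In particular, $\nu$ sums to $1$.

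Let $D_\tau(z,e)$ be the determinant of $I-Q_\tau$ with column $z$ replaced by column $e$ of $R_\tau$. We claim that
$$D_\tau(z,e)=\det(I-Q_\tau)\,X_\tau(z,e).$$
If $I-Q_\tau$ is invertible, this is Cramer's rule. Otherwise, $\tau$ has a closed recurrent class inside the layer. Its stationary distribution annihilates both $I-Q_\tau$ and $R_\tau$, so both sides vanish. Averaging over $\tau$ and applying Cramer's rule to $\mu$ gives the lemma. ∎

For $G\subseteq S$, a *hit* is a tick whose source or target state lies in $G$. Let $q(G)$ be the probability that $\mathcal C$ takes a hit.

**Proposition 1.** *There is a lottery over counting $K$-memory strategies with $\Pr_{\mathrm{lottery}}(\lozenge G)\ge q(G)$ for all $G\subseteq S$.*

*Proof.* Draw selections $\tau_0,\dots,\tau_{K-1}$ independently, using Lemma 4 for each non-empty layer. A run never returns to a layer that it has left. So the probability of a given sequence of exits is a product with one factor $X_{\tau_k}(z,e)$ for each visited layer. Its mean is the product of the factors $X_\mu(z,e)$. Hence the sequence of ticks has the same distribution as in $\mathcal C$.

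The selections define a counting strategy. If $\tau_k(\langle s,k\rangle)=\langle\alpha,b\rangle$, then in state $s$ with memory $k$ it plays $\alpha$ and moves to memory $\min(k+b,K-1)$. In all other cases it plays any enabled action and keeps its memory. This strategy follows the selections until $\bot$ or the $K$-th tick occurs. If one of the ticks is a hit, it visits $G$. ∎

### 5.2 Bounding the Loss

Fix $G$ with $s_I\notin G$, as (1) is trivial otherwise. Let $T\ge1$ be the first time with $s_T\in G$. Put $p=\Pr(T\le n)$ and $q=q(G)$. By Proposition 1, it suffices to bound $p/q$.

The *level* $a(z)\in[0,1]$ of a node is the expected number of visits of $\mathcal C$ to $z$ that occur after a hit, divided by $y(z)$. For an edge $e$ with source $z$, let $a(e)=1$ if $e$ is a hit, and $a(e)=a(z)$ otherwise. Although levels are defined by $\mathcal C$, we evaluate them along the reference run:
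$$A_t=a(z_t),\qquad B_t=a(e_t),\qquad A^*=\max_{t\le N}A_t .$$
We have $B_t\ge A_t$. Also $A_0=0$, since no tick precedes a visit to layer $0$.

The idea is as follows. If the reference run arrives in $G$ at a low level, a tick at that moment adds to $q$. If it arrives at a high level, then the level has climbed from $0$, and we show that this is rare unless $q$ is large.

**Lemma 5.** *For every real function $f$ on nodes,*
$$\mathrm E\sum_{t<N}f(z_{t+1})\,(B_t-A_{t+1})=0. \tag{3}$$
*Moreover,*
$$\mathrm E\sum_{t<N}(B_t-A_t)=q\qquad\text{and}\qquad \mathrm E\sum_{t\le N}A_t\le hq. \tag{4}$$

*Proof.* By the Markov property, $\mathcal C$ takes an edge $e$ with source $z$ after an earlier hit $a(z)y(e)$ times in expectation. So for every node $z'$, with sums over the edges into $z'$,
$$y(z')a(z')=\sum_ey(e)a(e),\qquad y(z')=[z'=z_0]+\sum_ey(e).$$
Since $a(z_0)=0$, we get $\sum_ey(e)\,(a(e)-a(z'))=0$. Multiplying by $f(z')$ and summing over $z'$ gives (3).

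The first expectation in (4) is the sum of $y(e)(1-a(z))$ over all hits $e$, where $z$ is the source of $e$. This is the expected number of first hits of $\mathcal C$, which is $q$.

The chain takes at most $K-1$ ticks after its first hit. Therefore
$$(K-1)q\ \ge\ \mathrm E\sum_{t<N}b_tA_t\ =\ \mathrm E\sum_{t<N}\beta_tA_t\ \ge\ \beta_{\min}\,\mathrm E\sum_{t<N}A_t .$$
Finally, $\mathrm E A_N=\sum_zy(z,\bot)a(z)=q$, and $(K-1)/\beta_{\min}+1\le h$. ∎

**Lemma 6.** $q\ge\mathrm E\big([T\le n]\,(\beta_{T-1}+\beta_T)\,(1-A^*)\big)$.

*Proof.* By (4),
$$q=\mathrm E\sum_{t<N}[s_t\in G\text{ or }s_{t+1}\in G]\;b_t\,(1-A_t).$$
The event $t<N$ and the factors other than $b_t$ are determined by the path and the earlier bits. So we may replace $b_t$ by $\beta_t$. If $T\le n$, we keep the terms $t=T-1$ and $t=T$ and use $A_t\le A^*$. This is valid because $\beta_t=0$ for $N\le t\le n$. ∎

**Lemma 7.** $\mathrm E\,(A^*)^2\le(2+\sqrt{2h})\,q$.

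*Proof.* We apply (3) with $f=a$, telescope, and use (4):
$$\mathrm E\sum_{t<N}(B_t-A_{t+1})^2=\mathrm E\sum_{t<N}(B_t^2-A_{t+1}^2)\le\mathrm E\sum_{t<N}(B_t^2-A_t^2)\le2q .$$

Each increment satisfies
$$A_{t+1}^2-A_t^2\le2(B_t-A_t)+2A_{t+1}(A_{t+1}-B_t)^+ .$$
The right-hand side is non-negative, so its sum over $t<N$ is at least $(A^*)^2$. The first terms contribute $2q$ in expectation. By (3) with $f=a$, the second terms contribute $\mathrm E\sum_{t<N}A_{t+1}|A_{t+1}-B_t|$. By Cauchy–Schwarz, $A_{t+1}^2\le A_{t+1}$, and (4), this is at most $\sqrt{hq}\cdot\sqrt{2q}$. ∎

For a *constant* schedule $\beta$, let $H$ be the event that $T\le n$ and $k_T<K$. Independence of the bits from the path and Lemma 6 give

$$\Pr(H)\ge p\cdot\Pr(\mathrm{Bin}(n,\beta)<K),\qquad q\ge2\beta\,\mathrm E\big([H]\,(1-A^*)\big). \tag{5}$$

*Proof of Theorem 1.* The lower bounds are Lemma 1 and Corollary 1. For the upper bound, let $K\le2n$ and take the constant schedule $\beta=K/(2n)$. Then $h=2n$, and Markov's inequality yields $\Pr(H)\ge p/2$.

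Since $1\le2(1-x)+x^2$ for all $x$, (5) and Lemma 7 give
$$p/2\le\Pr(H)\le q/\beta+(2+2\sqrt n)\,q .$$
So $p\le(4n/K+4\sqrt n+4)\,q$. For $K>2n$, we use only $2n$ memory states. ∎

### 5.3 The Constant for Small Memory

*Proof of Theorem 2(a).* The lower bound is Lemma 1. For the upper bound, let $g=\min_{t\le n}\mathrm E\beta_t$. As $T$ is independent of the bits, Lemma 6 gives
$$q\ge2gp-2\beta_{\max}\,\mathrm E([T\le n]A^*).$$
For $\delta>0$ we have $A^*\le\delta+(A^*)^2/(4\delta)$. With Lemma 7, we obtain

$$\Big(1+\frac{\beta_{\max}(2+\sqrt{2h})}{2\delta}\Big)\,q\ \ge\ 2(g-\delta\beta_{\max})\,p. \tag{6}$$

Fix $\varepsilon\in(0,\frac14)$ and let $n$ be large. We distinguish two cases.

If $K\ge\varepsilon^{-3}$, take the constant schedule $\beta=(1-\varepsilon)K/n$ and $\delta=\varepsilon$. Chebyshev's inequality gives $\Pr(\mathrm{Bin}(n,\beta)\ge K)\le1/(\varepsilon^2K)\le\varepsilon$. So $g\ge(1-\varepsilon)\beta$. Since $h=n/(1-\varepsilon)$, (6) becomes
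$$\big(1+O_\varepsilon(K/\sqrt n)\big)\,q\ \ge\ (1-2\varepsilon)(1-\varepsilon)\,\frac{2K}n\,p .$$

If $K<\varepsilon^{-3}$, let $n'=\lceil(1+\varepsilon)n\rceil$ and $\beta(t,k)=(K-k)/(n'-t)$. This schedule ticks at those times $t\le n$ that lie in a uniformly random $K$-element subset of $\{0,\dots,n'-1\}$. Thus $g=K/n'$, $\beta_{\max}\le K/(\varepsilon n)$, and $h\le Kn'$. With $\delta=\varepsilon^2$, (6) becomes
$$\big(1+O_\varepsilon(1/\sqrt n)\big)\,q\ \ge\ \Big(\frac n{n'}-\varepsilon\Big)\frac{2K}n\,p .$$

In both cases, $p\le(1+O(\varepsilon)+o(1))\frac n{2K}\,q$. As $\varepsilon$ is arbitrary, the claim follows. ∎

### 5.4 The Constant for Large Memory

Lemma 7 measures changes of the level with the potential $a^2$. To match the random walk of Section 4.2, we use a Gaussian potential that varies with the counter. The proof is in Appendix A.

**Lemma 8.** *For every $\varepsilon>0$ there is an $L$, depending only on $\varepsilon$, such that every constant schedule with $K\ge L\sqrt h$ satisfies*
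$$\Pr(H)\le(1+\varepsilon)\sqrt{\pi h/8}\;q .$$

*Proof of Theorem 2(b).* The lower bound is Corollary 1. For the upper bound, we may replace $K$ by $\min(K,n)$. Fix $\varepsilon\in(0,1)$ and take $\beta=(1-\varepsilon)K/n$. Then $h=n/(1-\varepsilon)$ and $K/\sqrt h\to\infty$.

By Chebyshev's inequality and (5), $\Pr(H)\ge(1-o(1))\,p$. Lemma 8 now gives
$$p\le(1+o(1))\,\frac{1+\varepsilon}{\sqrt{1-\varepsilon}}\,\sqrt{\pi n/8}\;q .$$
As $\varepsilon$ is arbitrary, the claim follows. ∎

## 6 Acyclic MDPs

In an acyclic MDP, the state can take over the role of the counter.

*Proof of Theorem 3.* The lower bound is Corollary 1. It remains to bound $\rho_{\mathrm{acy}}(n,1)$ from above.

Let the *rank* of a reachable non-absorbing state be the length of a longest path to it from $s_I$. Ranks are at most $n-1$. Subdivide each transition between two such states so that every step increases the rank by exactly one. The new states have a single action and belong to no goal set. This preserves the depth bound $n$. It also preserves the reachability probabilities of general strategies and of pure stationary strategies. Every non-absorbing state can now occur at only one time.

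Apply Section 5 with $n+1$ memory states and the constant schedule $\beta=1$. Then $k_t=t$, $h=n+1$, and $\Pr(H)=p$. For large $n$, Lemma 8 applies and gives $p\le(1+o(1))\sqrt{\pi n/8}\;q$.

Each non-absorbing state belongs to at most one node. Playing the action selected for that node, and any action if there is no such node, turns the strategies of Proposition 1 into pure stationary ones. ∎

**Remark 1.** In an acyclic MDP, a $K$-memory strategy that randomizes its actions and memory updates can make all relevant random choices in advance. It is therefore equivalent to a lottery over pure $K$-memory strategies. Hence Theorem 3 also holds for randomized $K$-memory strategies.

## 7 Conclusion

For weighted sums of reachability objectives and horizon $n$, the worst-case price of pure $K$-memory strategies is $\Theta(n/K+\sqrt n)$. The first term is caused by states that have to be revisited. The second already occurs in acyclic MDPs, and no memory bound that depends only on $n$ removes it. Counters are worst-case optimal up to a constant factor for all $K$. They are optimal up to lower-order terms when $K=o(\sqrt n)$ or $K=\omega(\sqrt n)$. We have not determined the leading constant for $K=\Theta(\sqrt n)$.

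## A Proof of Lemma 8

We define a non-negative cost of the reference run whose expectation is at most $q$. We then show that every run whose level comes close to $1$ costs at least about $\sqrt{8/(\pi h)}$.

Fix $\varepsilon\in(0,\frac14)$. We prove the lemma with the factor $(1-\varepsilon)^{-2}(1-2\varepsilon)^{-1/2}+\varepsilon$ in place of $1+\varepsilon$. This suffices because $\varepsilon$ is arbitrary. The constants $\delta$, $\eta$, $c$, and $L$ below depend only on $\varepsilon$.

### A.1 The Potential

Let $\varphi$ be the standard normal density and $\Psi(\xi)=2\int_\xi^\infty\varphi$. This is a decreasing bijection from $[0,\infty]$ to $[0,1]$. For $\theta\in I=[\varepsilon,1-\varepsilon]$ and $a\in[0,1]$, let
$$\kappa=\sqrt{\frac\theta{1-\theta}},\qquad U(\theta,a)=\int_0^a\Psi\big(\kappa\,\Psi^{-1}(u)\big)\,du .$$

The derivative $U_a$ is continuous on $I\times[0,1]$ and increases strictly in $a$ from $0$ to $1$. So
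$$D_\theta(u,v)=U(\theta,u)-U(\theta,v)-U_a(\theta,v)(u-v)$$
is continuous, vanishes for $u=v$, and is positive otherwise.

Write $a=\Psi(\xi)>0$. Then $U=\int_\xi^\infty2\Psi(\kappa v)\varphi(v)\,dv$ and $d\kappa/d\theta=(1+\kappa^2)^2/(2\kappa)$. Differentiating gives
$$U_{aa}=\frac{\kappa\,\varphi(\kappa\xi)}{\varphi(\xi)},\qquad W:=-U_\theta=\frac{2(1+\kappa^2)}{\kappa}\,\varphi(\kappa\xi)\varphi(\xi).$$
In particular, $W$ is non-negative and increasing in $a$, with $W(\theta,0)=0$.

Let $\Gamma=\sqrt{2U_{aa}W}=2\sqrt{1+\kappa^2}\,\varphi(\kappa\xi)$. This function is bounded on $I\times(0,1]$. For every $\theta$,

$$\int_0^1\Gamma(\theta,a)\,da=4\sqrt{1+\kappa^2}\int_0^\infty\varphi(\kappa\xi)\varphi(\xi)\,d\xi=\sqrt{2/\pi}. \tag{7}$$

### A.2 The Cost of a Run

Let $\theta_k=\varepsilon+(1-2\varepsilon)k/K$ and $\lambda=(1-2\varepsilon)/h$. Abbreviate $U_k=U(\theta_k,\cdot)$ and $D_k=D_{\theta_k}$. For $t<N$, we have $B_t=A_t$ or $B_t=1$. Since $U_k'(1)=1$, in both cases

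$$\begin{aligned}B_t-A_t+U_{k_t}(A_t)-U_{k_{t+1}}(A_{t+1})={}&D_{k_t}(A_t,B_t)+\big(U_{k_t}(B_t)-U_{k_{t+1}}(B_t)\big)\\&+D_{k_{t+1}}(B_t,A_{t+1})+U'_{k_{t+1}}(A_{t+1})\,(B_t-A_{t+1}).\end{aligned}$$

We sum over $t<N$ and take expectations. By (4) and $U_0(A_0)=0$, the left-hand side becomes $q-\mathrm E\,U_{k_N}(A_N)$. The last term on the right vanishes by (3).

As $W$ increases in $a$, the second term on the right is at least $b_t\,(U_{k_t}(A_t)-U_{k_t+1}(A_t))$. In expectation, we may replace $b_t$ by $\beta$. By the mean value theorem, the resulting term is
$$P_t:=\beta\big(U_{k_t}(A_t)-U_{k_t+1}(A_t)\big)=\lambda\,W(\theta',A_t)\qquad\text{for some }\theta'\in[\theta_{k_t},\theta_{k_t+1}].$$

Hence $\mathrm E\,\mathrm{cost}\le q$, where
$$\mathrm{cost}=U_{k_N}(A_N)+\sum_{t<N}\Big(D_{k_t}(A_t,B_t)+D_{k_{t+1}}(B_t,A_{t+1})+P_t\Big).$$
All terms of the cost are non-negative.

### A.3 Reaching a High Level

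We choose three constants.

- By (7) and the boundedness of $\Gamma$, there is a $\delta\in(0,\frac14)$ with $\int_\delta^{1-\delta}\Gamma(\theta,a)\,da\ge(1-\varepsilon)\sqrt{2/\pi}$ for all $\theta\in I$.
- On the compact set $\mathcal R=I\times[\delta/2,1]$, both $U_{aa}$ and $W$ are continuous and positive. Choose $\eta\in(0,\delta/2)$ such that, for each of them, the ratio of the values at two points of $\mathcal R$ is at least $1-\varepsilon$ whenever both coordinates differ by at most $\eta$.
- By compactness, there is a $c>0$ that bounds from below $U(\theta,\delta)$ on $I$, $W$ on $\mathcal R$, and $D_\theta(u,v)$ for all $\theta\in I$ and $|u-v|\ge\eta$.

**Claim.** *If $L$ is large enough and $A^*\ge1-\delta$, then $\mathrm{cost}\ge2(1-\varepsilon)^2\sqrt{2\lambda/\pi}$.*

*Proof.* We may assume $\mathrm{cost}<2\sqrt\lambda$. From $L\sqrt h\le K\le h$ we get $\sqrt\lambda\le1/L$. So for large $L$, the cost is below $c$. This implies
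$$A_N<\delta,\qquad|B_t-A_t|<\eta,\qquad|B_t-A_{t+1}|<\eta\qquad\text{for all }t<N .$$

Every $t<N$ with $A_t\ge\delta/2$ has $P_t\ge c\lambda$. So there are at most $m=2/(c\sqrt\lambda)$ such steps. For large $L$,
$$\frac mK\le\frac2{cL\sqrt{1-2\varepsilon}}\le\eta .$$

The run contains two disjoint *passages*. The *ascent* ends at the first time with level at least $1-\delta$, and starts at the last earlier time with level at most $\delta$. The *descent* starts at the last time with level at least $1-\delta$, and ends at the first later time with level at most $\delta$. They exist because $A_0=0$ and $A_N<\delta$.

Consider a step $t$ of a passage. One of $A_t$ and $A_{t+1}$ is below $1-\delta$. So $B_t<1-\delta+\eta<1$, and therefore $B_t=A_t$. It follows that $\Delta=|A_{t+1}-A_t|<\eta$. One of the two levels exceeds $\delta$, so both are at least $\delta/2$.

Thus a passage has at most $m$ steps. Let $\theta^*$ be the value of $\theta_{k_t}$ at its start. During the passage, $\theta_{k_t}$ and $\theta_{k_t+1}$ stay within $m/K\le\eta$ of $\theta^*$.

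By Taylor's theorem, $D_{k_{t+1}}(A_t,A_{t+1})=\frac12U_{aa}(\theta_{k_{t+1}},u')\Delta^2$ for some $u'$ between $A_t$ and $A_{t+1}$. For every $u$ between these two levels, the choice of $\eta$ and the inequality of arithmetic and geometric means give
$$D_{k_{t+1}}(B_t,A_{t+1})+P_t\ \ge\ (1-\varepsilon)\Big(\tfrac12U_{aa}(\theta^*,u)\Delta^2+\lambda W(\theta^*,u)\Big)\ \ge\ (1-\varepsilon)\sqrt\lambda\;\Gamma(\theta^*,u)\,\Delta .$$

So step $t$ costs at least $(1-\varepsilon)\sqrt\lambda$ times the integral of $\Gamma(\theta^*,\cdot)$ over the interval between $A_t$ and $A_{t+1}$. The intervals of one passage cover $[\delta,1-\delta]$. Each of the two passages therefore costs at least $(1-\varepsilon)^2\sqrt{2\lambda/\pi}$. ∎

The claim and Markov's inequality yield
$$\Pr(A^*\ge1-\delta)\le\frac{\sqrt{\pi h/8}}{(1-\varepsilon)^2\sqrt{1-2\varepsilon}}\;q .$$

For the remaining runs, (5) gives
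$$\Pr(H\text{ and }A^*<1-\delta)\le\frac q{2\beta\delta}=\frac{h\,q}{2\delta K}\le\frac{\sqrt h}{2\delta L}\,q .$$
For large $L$, this is at most $\varepsilon\sqrt{\pi h/8}\;q$. Adding the two bounds proves Lemma 8. ∎
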